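# Can an Encoder Beat Search? Lower Bounds for Smooth Feedforward Inversion of Additive Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive decoders generalize compositionally because they are assembled from learnable functions of few variables. Brady et al. (2026) suggested that no practical encoder class can match this, and gave evidence for classes closed under addition. We study finite feedforward encoders with fixed smooth wiring and learnable units that range over all smooth functions, without assuming any closure property.

Suppose that each unit has fewer inputs than there are latent variables. For a generic additive generator, we show that recovering even one slot to Taylor order $r$ at a point requires $\Omega(\log r)$ units, and $r^{\Omega(1/L)}$ units at fixed depth $L$, as $r\to\infty$ with the dimensions fixed. Unrolled Newton-type search attains the first bound up to a constant factor, and for $L\ge2$ the second up to a constant factor in the exponent.

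We then allow units with any number of inputs. For two or more slots, and any compact training region whose unseen combinations contain an open set, no such architecture can both invert every additive generator exactly and guarantee compositional generalization.

## 1. Introduction

An image generated from latent concepts can be perceived in two ways. One can learn a *decoder* and search for latents that reproduce the image, or learn an *encoder* that outputs the latents directly. For decoders, a simple architecture guarantees generalization to unseen combinations of concepts: a sum of slot-wise functions, possibly with polynomial interactions (Lachapelle et al., 2023; Brady et al., 2025).

Brady et al. (2026) ask whether encoders admit a comparable architecture. When image and latent dimensions agree, they prove that an encoder class which contains all inverse generators and is *closed under addition* is a universal approximator. They obtain a weaker statement for larger images. Their Appendix A.2 ends with the expectation that no encoder class is at once expressive, usefully restricted and efficiently parametrized.

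As they note, a fixed deep architecture is generally not closed under addition. There is also a reason to hope that depth helps. An additive generator is specified by finitely many functions of one variable, and hence so is its inverse. A deep network of learnable univariate functions therefore has the right kind of freedom, and could learn tables that are more useful for inversion than the decoder itself. We determine how much this can achieve.

**Lower bounds.** We consider smooth networks whose learnable units each have fewer inputs than the latent dimension. For a generic additive generator, $S$ such units can invert it only to order $d_xC^S$ at a given point (Thm. 3.1). Here $d_x$ is the image dimension, and $C$ depends only on the latent dimension. Newton's method on the decoder already reaches an order exponential in $S$ (Thm. 4.1). At high orders, arbitrary preprocessing of the generator thus saves at most a constant factor in size.

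**Compositional generalization.** An exact encoder must therefore contain a unit with at least as many inputs as there are latents. We show that such units let the network be changed out of domain without any effect in domain (Thm. 3.3). This confirms the expectation of Brady et al. for exact inversion by finite feedforward architectures with free smooth units, including architectures with tied units.

## 2. Problem Setup

**Perception.** We use the setting of Brady et al. (2026) and write $d=d_z$. A latent $z\in\mathbb R^d$ has coordinates $z_i$, grouped into $K\ge2$ slots $z_{[k]}\in\mathbb R^m$. Thus $d=Km$. An image is $x=f(z)\in\mathbb R^{d_x}$, where $d_x\ge d$ and $f$ is a diffeomorphism onto its image. Smooth always means $C^\infty$.

An encoder $\hat g$ *perceives* $f$ on a set $Z$ if there are bijections $h_k$ of $\mathbb R^m$ and a permutation $\pi$ with
$$\hat g(f(z))_{[k]}=h_k(z_{[\pi(k)]})\qquad\text{for all }z\in Z\text{ and all }k.$$
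Given a training region $\mathcal Z_{\rm ID}$, let $\bar{\mathcal Z}$ be the product of its slot-wise projections. The unseen combinations form $\mathcal Z_{\rm OOD}=\bar{\mathcal Z}\setminus\mathcal Z_{\rm ID}$.

**Generators.** Let $\mathcal F_{\rm add}$ be the class of smooth generators of the form
$$f(z)=\sum_{i=1}^d f_i(z_i),\qquad f_i:\mathbb R\to\mathbb R^{d_x}.$$
It lies in the class $\mathcal F_{\rm int}$ of Brady et al. for every slot size and every interaction degree $n\ge1$. Hard instances in $\mathcal F_{\rm add}$ are therefore hard instances for all these classes.

We call a random $f\in\mathcal F_{\rm add}$ *generic* if, for every $z^0$ and $N$, the vector
$$\Big(f(z^0),\ \big(f_i^{(k)}(z_i^0)\big)_{i\le d,\ 1\le k\le N}\Big)$$
has a Lebesgue density. An example is
$$f(z)=Mz+\varepsilon\sum_{i=1}^d\sum_{\omega=1}^\infty2^{-\omega}\big(a_{i\omega}\cos\omega z_i+b_{i\omega}\sin\omega z_i\big),$$
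where $M^\top M=I$, $\varepsilon>0$ is small, and all entries of $a_{i\omega},b_{i\omega}$ are independent and uniform on $[-1,1]$. The density exists because the $N$-jets of the sines and cosines span $\mathbb R^{N+1}$, by a Vandermonde determinant. Generic generators can thus be analytic and arbitrarily close to an isometry.

**Architectures.** An *architecture* with $S\ge1$ units is a list of smooth maps $\Psi_1,\dots,\Psi_{S+1}$, called the *wiring*. A *network* in it is a choice of smooth functions $\phi_v:\mathbb R^{q_v}\to\mathbb R$. It computes
$$y_v=\Psi_v(x,u_1,\dots,u_{v-1})\in\mathbb R^{q_v},\qquad u_v=\phi_v(y_v),\qquad \hat g(x)=\Psi_{S+1}(x,u_1,\dots,u_S).$$
The wiring is fixed before the generator is drawn. The units $\phi_v$ may depend on the generator in any way.

An architecture may *tie* units by requiring $\phi_v=\phi_w$. It has *depth* $L$ if the units can be split into $L$ layers so that each reads only the image and lower layers. It is *narrow* if every arity $q_v$ is less than $d$.

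A scalar weight is a unit of arity zero. A subnetwork of unbounded width with $q$ inputs is modelled by units of arity $q$. Fixed smooth operations, such as products or softmax over any number of variables, belong to the wiring and are not counted. Smooth Kolmogorov–Arnold networks are narrow, and so are the decoders for $\mathcal F_{\rm int}$, which have arity $m$.

**Order of accuracy.** A network has *order* $r$ at $z^0$ if, for some slots $k,l$,
$$\hat g(f(z))_{[l]}=h(z_{[k]})+O(\|z-z^0\|^r),$$
where $h$ is smooth near $z^0_{[k]}$ and has invertible Jacobian there. We ask for only one slot, which strengthens the lower bound.

## 3. Theoretical Analysis

We first bound the accuracy of narrow architectures and then turn to arbitrary ones. The proofs of both theorems are in Appendix A.

### 3.1. Narrow Encoders

**Theorem 3.1.** *For every $d\ge2$ there is a constant $C$ with the following property. Fix a narrow architecture with $S$ units and depth $L$, and a point $z^0$. Let $f$ be generic. Then, almost surely, every network of order $r$ at $z^0$ satisfies*
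$$r\ \le\ d_x\cdot\min\big\{C^S,\ (2S)^{CL}\big\}.$$

The proof follows a measure of progress through the network. The input of a narrow unit is constant along some vector field on latent space. If that input nearly determines $z_i$, then the $i$-th component of the field must vanish to high order relative to the others. We bound this order for each new unit in terms of the orders for earlier units.

To do so, we perturb one summand $f_i$ of the generator. By genericity, the earlier units must be able to compensate for the perturbation. We construct a differential operator that removes all their contributions but preserves the leading term of the perturbation. Its order is only polynomial in the number of units, and this is what makes the bound tight.

**Corollary 3.2.** *Fix a narrow architecture and let $f$ be generic. Almost surely, no network in it perceives $f$ on any nonempty open set.*

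*Proof.* Almost surely, Thm. 3.1 holds at all rational points. If a network perceives $f$ on an open box, then $h_1$ is smooth and injective on the corresponding projection. By the constant rank theorem, its Jacobian is invertible on a nonempty open set. The network then has every order $r$ at some rational point, a contradiction. ∎

Both restrictions on the units are needed. With arity $d$, one layer is locally exact, since it can invert $d$ suitably chosen pixels. With merely continuous units, arity one suffices on compact sets (Kolmogorov, 1957).

**Special case of $n=0$.** Suppose that at every point each pixel has nonzero gradient with respect to at most one slot. For each slot, choose $m$ pixels whose Jacobian with respect to it is invertible at $z^0$. Near $z^0$ they depend on that slot alone, so one layer of arity $m$ is exact. The arity needed for exact local inversion therefore jumps from at most $m$ at $n=0$ to $Km$ at $n=1$. This is consistent with the experiments of Brady et al. (2026), where encoders trained from scratch generalized well only for non-interacting objects.

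### 3.2. Arbitrary Feedforward Encoders

**Theorem 3.3.** *Let $K\ge2$ and $d_x\ge d$. Let $\mathcal Z_{\rm ID}$ be compact and let $\mathcal Z_{\rm OOD}$ have nonempty interior. No architecture, whatever its size, arities and ties, has both of the following properties.*

1. *Expressivity: for every $f\in\mathcal F_{\rm add}$, some network perceives $f$ on $\bar{\mathcal Z}$.*
2. *Compositional generalization: for every $f\in\mathcal F_{\rm add}$, every network that perceives $f$ on $\mathcal Z_{\rm ID}$ perceives it on $\bar{\mathcal Z}$.*

*The same holds for any countable union of architectures.*

Decoders do have both of the corresponding properties. For example, let $\mathcal Z_{\rm ID}$ consist of the points of $[0,1]^d$ with at most one slot outside $[0,\frac12]^m$. Every slot-wise additive map satisfies
$$f(z)=\sum_kf(0,\dots,z_{[k]},\dots,0)-(K-1)f(0),$$
so its values on $\mathcal Z_{\rm ID}$ determine it on the cube. Slot-wise reparametrizations preserve this form.

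**Takeaways.** In this model, an encoder architecture fails in one of two ways. If its units are narrow, it cannot represent the inverse. If it can represent every inverse, in-domain data do not always determine its predictions.

## 4. Search Is Optimal

We now match Thm. 3.1 with networks that only evaluate the decoder, its derivatives and a reciprocal. The construction is the classical inverse Taylor iteration (see Traub, 1964). For $k=2$ it is Newton's method.

**Theorem 4.1.** *Fix $z^0$ and integers $k\ge2$, $T\ge1$. There is an architecture with polynomial wiring, $T(kd^2+1)$ univariate units and depth $2T$ with the following property. If $f\in\mathcal F_{\rm add}$ and its first $d$ pixels have invertible Jacobian at $z^0$, then some network satisfies*
$$\hat g(f(z))=z+O\big(\|z-z^0\|^{k^T}\big).$$

*Proof.* Let $\bar f$ and $\bar x$ denote the first $d$ pixels, and start from $\hat z=z^0$. In each round, one layer evaluates the $kd^2$ entries of $\bar f_i^{(a)}(\hat z_i)$ for $i\le d$ and $0\le a<k$. A second layer applies to $\det D\bar f(\hat z)$ one smooth unit that equals $1/t$ near $t=\det D\bar f(z^0)$.

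Replace $\hat z$ by the Taylor polynomial of degree $k-1$ of $\bar f^{-1}$ at $\bar f(\hat z)$, evaluated at $\bar x$. By the formulas for derivatives of an inverse, this is a universal polynomial in $\hat z$, $\bar x$ and the computed values. By Taylor's theorem, the new error is $O(\|\hat z-z\|^k)$. Induction on $T$ finishes the proof. ∎

A generic generator satisfies the Jacobian condition almost surely. Combining the two theorems gives the following.

**Corollary 4.2.** *Fix $z^0$ and a countable family of narrow architectures that includes those of Thm. 4.1. For generic $f$, almost surely, the least number of units needed for order $r\ge2$ at $z^0$ lies between*
$$\frac{\log(r/d_x)}{\log C}\qquad\text{and}\qquad(2d^2+1)\lceil\log_2r\rceil.$$
*At depth at most $L$, where $L\ge2$, it lies between $\frac12(r/d_x)^{1/(CL)}$ and $O\big(Ld^2r^{1/\lfloor L/2\rfloor}\big)$.*

## 5. Related Work

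**Limitations of encoders.** The closest result is Appendix A.2 of Brady et al. (2026), described in Sec. 1. Its closure hypothesis and our finiteness hypothesis are incomparable. Ours covers deep nonlinear compositions of restricted units and gives quantitative bounds. Barin-Pacela et al. (2026) study failures of compositional generalization in sparse autoencoders. Liu et al. (2025) show that the expressivity of implicit models grows with the number of test-time iterations.

**Superpositions.** Hilbert's counting argument shows that some analytic functions are not superpositions of analytic functions of fewer variables. Ostrowski (1920) used algebraic differential equations as an obstruction, and Filom et al. (2020) developed this approach for neural networks. A direct count does not apply here, because our targets are themselves specified by univariate functions.

In the two-variable framework of Beloshapka (2007), Stepanova (2019) constructed differentially algebraic functions of infinite analytic complexity. This is the closest precedent we know for Cor. 3.2. Khovanskii (1970) obtained obstructions from branching, which our single-valued inverses do not have. Passing from a superposition to its first variation, which is a linear superposition, is a classical idea (see Vitushkin & Henkin, 1967).

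**Optimal iterations.** Brent et al. (1973) and Kung & Traub (1974) study the best order attainable from evaluations of a function and its derivatives. Our units may instead be any smooth functions of fewer than $d$ variables, chosen with full knowledge of the generator. We obtain the optimal growth rate in this larger model, but not sharp constants.

**Elimination.** Removing unknown functions by differentiation goes back to Abel and is standard in web geometry (Pereira & Pirio, 2015). Effective bounds for modules over rings of differential operators appear in Grigoriev (2005), and degree bounds through Hilbert functions in Dubé (1990). Our Lemma A.1 uses the latter idea. It also controls the orders of vanishing of the coefficients, which our application requires.

## 6. Discussion

**Limitations.** Thm. 3.1 measures Taylor order at a point. It gives no rate for uniform approximation on a fixed region, and says nothing for $r\le d_x$. We have not optimized $C$. Thm. 3.3 concerns exact perception and worst-case guarantees. It does not cover regularizers that restrict the wide units, or the implicit bias of training.

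**Conclusion.** Inverting a generic additive generator with smooth narrow units takes, at high orders and up to a constant factor, as many units as Newton search. Wider free units make exact local inversion possible, but an architecture that inverts every additive generator cannot guarantee compositional generalization. Whether search is also optimal for uniform error remains open.

## Appendix A. Proofs

Section A.1 constructs the eliminating operator. Section A.2 bounds the progress made in one step. Sections A.3 and A.4 prove Thms. 3.1 and 3.3.

**Notation.** In Sections A.1–A.3, translate so that $z^0=0$. Let $\mathbb K=\mathbb R(\zeta_1,\dots,\zeta_d)((\tau))$, let $\nu$ be the order in $\tau$, and put $\mathcal O=\{\nu\ge0\}$. For vectors and matrices, $\nu$ is the minimum over the entries.

We map smooth germs into $\mathcal O$ by substituting $z=\tau\zeta$ in their Taylor series. Then $\nu$ is the order of vanishing at $0$, and $\partial/\partial z_i$ becomes $\partial_i=\tau^{-1}\partial/\partial\zeta_i$. Each $\partial_i$ commutes with $\tau$ and lowers $\nu$ by at most one.

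Let $\mathcal D=\mathbb K[\partial_1,\dots,\partial_d]$ be the ring of differential operators, and let $\mathcal D_k$ consist of those of order at most $k$. The *spread* of a nonzero vector field $X=\sum_iX_i\partial_i$ over $\mathbb K$ is
$$\sigma(X)=1+\max_i\nu(X_i)-\min_i\nu(X_i)\in\{1,2,\dots,\infty\}.$$

### A.1. Eliminating Earlier Units

We use two standard results.

*Hilbert basis theorem* (McConnell & Robson, 2001, Thm. 1.2.9). A differential polynomial ring $A[\eta;\delta]$ over a left Noetherian ring $A$ is left Noetherian.

*Gotzmann's regularity theorem* (Gotzmann, 1978; Bruns & Herzog, 1998, §4.3). Let $I$ be a homogeneous ideal in a polynomial ring over a field, and suppose the quotient has Hilbert polynomial $\chi\neq0$. Then there is a unique expression
$$\chi(k)=\sum_{j=1}^{J}\binom{k+a_j-j+1}{a_j},\qquad a_1\ge\dots\ge a_J\ge0,\tag{A.1}$$
and the saturation $I^{\rm sat}$ is $J$-regular. In particular, $I^{\rm sat}$ is generated in degrees at most $J$, and its quotient has Hilbert function $\chi(k)$ for $k\ge J$.

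**Lemma A.1.** *There is an integer $B=B(d)\ge1$ with the following property. Let $p,e,\kappa\ge1$ be integers. Let $X^1,\dots,X^p$ be vector fields of spread at most $\kappa$, let $F_1,\dots,F_p\in\mathcal D_e$, and fix $i\le d$. Then there is an operator $P$ of some order $J\le(2pe)^B$ such that:*

1. *the coefficient of $\partial_i^J$ in $P$ is $1$;*
2. *$PF_v\in\mathcal DX^v$ for every $v$;*
3. *$\nu(Ph)\ge\nu(h)-J\kappa$ for every $h\in\mathbb K$.*

*Proof.* Take $i=1$. Put $\theta_1=\tau^\kappa\partial_1$ and $\theta_j=\tau\partial_j$ for $j\ge2$. These derivations commute and preserve $\mathcal O$. By the bound on the spread, we can multiply each $X^v$ by an element of $\mathbb K$ so that
$$X^v=\theta_1+\sum_{j\ge2}c_{vj}\theta_j,\qquad c_{vj}\in\mathcal O.$$
Call an operator *integral* if its coefficients in the basis $\theta^\alpha$ lie in $\mathcal O$. Multiplying by a power of $\tau$, we may assume that all $F_v$ are integral.

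**Step 1: Normal forms.** Call an operator *tangential* if it involves only $\theta_2,\dots,\theta_d$. Dividing by $X^v$ shows that each operator is congruent modulo $\mathcal DX^v$ to a tangential one. Division preserves integrality and does not increase the order. The remainder is unique, since every nonzero element of $\mathcal DX^v$ involves $\theta_1$.

Let $\mathcal M=\bigoplus_v\mathcal D/\mathcal DX^v$, and let $\mathcal M_k$ be the image of $\mathcal D_k^p$. Then
$$\dim_{\mathbb K}\mathcal M_k=p\binom{k+d-1}{d-1}.$$
Let $U_0\in\mathcal M_e$ be the class of $(F_1,\dots,F_p)$. Property 2 says that $PU_0=0$.

**Step 2: An annihilator of uncontrolled order.** Let $\mathcal T_k$ be the set of integral tangential operators of order at most $k$. With a central variable $\lambda$, form the graded ring $\mathcal T=\bigoplus_k\lambda^k\mathcal T_k$. It is the iterated differential polynomial ring $\mathcal O[\lambda][\lambda\theta_2]\cdots[\lambda\theta_d]$, so it is left Noetherian.

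By Step 1, the elements $\lambda^{e+k}\theta_1^kU_0$ can be viewed in $\mathcal T^p$. For some $k\ge1$, the $k$-th lies in the submodule generated by the earlier ones. Taking homogeneous parts gives
$$\Big(\theta_1^k-\sum_{j<k}Q_j\theta_1^j\Big)U_0=0,\qquad Q_j\in\mathcal T_{k-j}.\tag{A.2}$$
This annihilator is integral, has order $k$, and has coefficient $1$ at $\theta_1^k$. It remains to find one of small order.

**Step 3: Leading exponents.** Order multi-indices by total degree and then lexicographically, with the first coordinate most significant. For $P=\sum c_\alpha\theta^\alpha\ne0$, let $\operatorname{lead}(P)$ be the largest $\alpha$ among those minimizing $\nu(c_\alpha)$. We need two facts.

First, a finite-dimensional left $\mathbb K$-subspace $V\subset\mathcal D$ has exactly $\dim V$ leading exponents. Indeed, its integral elements form a direct summand, of rank $\dim V$, of a finite free $\mathcal O$-module. Their reduction modulo $\tau$ therefore has dimension $\dim V$, and row reduction gives the claim.

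Second, $\operatorname{lead}(\theta_jP)=\operatorname{lead}(P)+\mathbf e_j$. To see this, multiply by a power of $\tau$ so that $\min\nu(c_\alpha)=0$, and reduce
$$\theta_jP=\sum c_\alpha\theta^{\alpha+\mathbf e_j}+\sum\theta_j(c_\alpha)\theta^\alpha$$
modulo $\tau$. Only indices with $\nu(c_\alpha)=0$ survive in either sum, so the largest exponent comes from the first.

**Step 4: A Hilbert function.** Let $U_1,\dots,U_N$ be the monomial basis of $\mathcal M_e$. For $0\le a\le N$ put
$$V_{a,k}=\Big\{P\in\mathcal D_k:\ PU_a\in\sum_{b<a}\mathcal D_kU_b\Big\}.$$
The spaces $\mathcal D_k/V_{a,k}$ are the successive quotients of a filtration of $\sum_a\mathcal D_kU_a=\mathcal M_{k+e}$. Hence
$$\sum_a\dim(\mathcal D_k/V_{a,k})=\chi(k):=p\binom{k+e+d-1}{d-1}.$$

Both $V_{a,k}$ and $\theta_jV_{a,k}$ lie in $V_{a,k+1}$. By Step 3, the monomials
$$t_0^{k-|\alpha|}t_1^{\alpha_1}\cdots t_d^{\alpha_d},\qquad k\ge1,\quad\alpha\in\operatorname{lead}(V_{a,k}),$$
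span an ideal $I_a\subset\mathbb C[t_0,\dots,t_d]$. Its quotient has dimension $\dim(\mathcal D_k/V_{a,k})$ in each degree $k\ge1$.

Give each $I_a$ its own block of variables. Let $I$ be generated by all the $I_a$ and all products of two variables from different blocks. The quotient by $I$ has Hilbert function exactly $\chi(k)$ for every $k\ge1$. With $J$ as in (A.1), it follows that $I$ and $I^{\rm sat}$ agree in all degrees $k\ge J$. So $I$ is generated in degrees at most $J$.

By (A.2), $I_0$ contains a power of $t_1$. A minimal monomial generator of $I$ dividing it is again a power of this variable, so $t_1^J\in I_0$. Thus some $P\in V_{0,J}$ has leading exponent $J\mathbf e_1$. Scale it so that the coefficient of $\theta_1^J$ is $1$. It is then integral, so it does not lower $\nu$. The operator $\tau^{-J\kappa}P$ has properties 1–3.

**Step 5: The size of $J$.** In (A.1), let $J_l=\#\{j:a_j\ge l\}$. Then $J_d=0$ and $J_0=J$. Compare coefficients of $k^l$. On the left the coefficient is $O_d(pe^d)$. On the right, the terms with $a_j=l$ contribute $(J_l-J_{l+1})/l!$. The terms with $a_j>l$ have $j\le J_{l+1}$ and together contribute $O_d(J_{l+1}^d)$. Therefore
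$$J_l=O_d\big(pe^d+J_{l+1}^d\big).$$
Iterating $d$ times gives $J\le(2pe)^B$. ∎

We will eliminate units in groups. Put $\beta=B+1$. Split a finite family of vector fields into an ordered list of nonempty groups, where group $j$ has $p_j$ members, all of spread at most $\kappa_j<\infty$. Define
$$E_0=1,\qquad E_j=(2p_jE_{j-1})^\beta,\qquad\Lambda=\sum_{j\ge1}E_j\kappa_j.\tag{A.3}$$
We call any $\Lambda$ obtained in this way a *cost* of the family. The empty family has cost $0$.

**Lemma A.2.** *Let the family $(X^v)$ have cost $\Lambda$. Fix $i\le d$, operators $F_v\in\mathcal D_1$, elements $b_0,b_1\in\mathbb K$ and an integer $R$. Suppose that for every real polynomial $\psi$ there are $w_v\in\mathbb K$ with $X^vw_v=0$ and*
$$\nu\Big(b_1\psi'(z_i)+b_0\psi(z_i)+\sum_vF_vw_v\Big)\ge R.$$
*Then $\nu(b_1)\ge R-\Lambda$ and $\nu(b_0)\ge R-2\Lambda$.*

*Proof.* Construct $P_1,P_2,\dots$ in turn, obtaining $P_j$ from Lemma A.1 applied to the operators $P_{j-1}\cdots P_1F_v$ for $v$ in group $j$. By induction these have order at most $E_{j-1}$, because $E_{j-1}+(2p_jE_{j-1})^B\le E_j$.

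Let $P=\cdots P_2P_1$, and let $J$ be its order. Then $P$ annihilates every $F_vw_v$ and lowers $\nu$ by at most $\Lambda$. Its coefficient at $\partial_i^J$ is $1$, since principal symbols multiply. By the Leibniz rule,
$$P(b_1\psi'+b_0\psi)=\sum_{k=0}^{J+1}\gamma_k\psi^{(k)}(z_i),\qquad\gamma_{J+1}=b_1,$$
with $\gamma_k$ independent of $\psi$. This sum has valuation at least $R-\Lambda$ for all $\psi$. Taking $\psi=1,z_i,z_i^2,\dots$ in turn gives $\nu(\gamma_k)\ge R-\Lambda$ for every $k$. This proves the first claim.

We can now drop the term $b_1\psi'$ from the hypothesis if we replace $R$ by $R-\Lambda$. The same argument then has top coefficient $\gamma_J=b_0$ and gives the second claim. ∎

### A.2. The Progress Made in One Step

Genericity enters through the following form of Sard's theorem.

**Lemma A.3.** *Let $H(a,b)$ be a smooth map between Euclidean spaces. For all $a$ outside a null set, the following holds. Whenever $H(a,b)=0$, for every $\dot a$ there is a $\dot b$ with $DH(a,b)(\dot a,\dot b)=0$.*

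*Proof.* For each set $I$ of components of $H$, the points where $H_I=0$ and $DH_I$ is surjective form a manifold $N_I$. Exclude the critical values of the finitely many projections $N_I\ni(a,b)\mapsto a$. They form a null set by Sard's theorem.

At a zero $(a,b)$ of $H$, choose $I$ to index a basis of the rows of $DH$. Then $(a,b)\in N_I$, and the tangent space there is $\ker DH$. If $a$ was not excluded, this space projects onto all directions $\dot a$. ∎

From now until the end of Section A.3 we drop all ties, which only enlarges the set of networks.

Let $W$ be a set of units that contains every unit read by one of its members. A *probe on $W$* is a fixed smooth map from $(x,(u_v)_{v\in W})$ to $\mathbb R^{d-1}$. Given a generator and a network, we regard the value $y$ of the probe and all inputs $y_v$ as functions of $z$. Define the vector field $\Delta$ of the probe by
$$\Delta h=\det D(h,y).$$
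Its components are the signed maximal minors of $Dy$, and $\Delta y=0$.

**Proposition A.4.** *Fix a probe on $W$ and let $f$ be generic. Almost surely, the following holds for every network. Suppose that $\Delta\ne0$ over $\mathbb K$, and that there is a family $(X^v)_{v\in W}$ of cost $\Lambda$ with $X^vy_v=0$. Then*
$$\sigma(\Delta)\le d_x+2\Lambda.$$

*Proof.* Choose $t$ so that $o=\nu(\Delta_t)$ is minimal. Suppose that $\nu(\Delta_s)\ge o+R$ for some index $s$ and integer $R\ge1$. In particular $s\ne t$. We must show that $R\le d_x-1+2\Lambda$.

**Step 1: Every perturbation can be compensated.** Put $N=o+R+1$. Let $a$ list the coefficients of an additive polynomial map of degree at most $N$. Let $b$ list the coefficients of polynomial units of degree at most $N$. For these data, let $H(a,b)$ list the Taylor coefficients of all $\Delta_i$ in degrees below $o$, and those of $\Delta_s$ in degrees below $o+R$. The map $H$ is smooth.

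There are countably many triples $(o,R,s)$. So almost surely, for all of them, the $N$-jet of $f$ avoids the null set of Lemma A.3. This event does not depend on the network.

Now take $a$ to be the $N$-jet of $f$. Take $b$ to consist of the Taylor polynomials of degree $N$ of the actual units at the points $y_v(0)$. Then $H(a,b)=0$. Consider perturbations $f+\eta\dot f$ and $\phi_v+\eta\dot\phi_v$, and let a dot denote the derivative at $\eta=0$. The joint $N$-jet of $y$ in $(z,\eta)$ is the same for the actual data and for their Taylor polynomials. Lemma A.3 therefore gives, for every additive polynomial $\dot f$, polynomials $\dot\phi_v$ such that
$$\nu(\dot\Delta)\ge o,\qquad\nu(\dot\Delta_s)\ge o+R.$$

Put $X=\Delta/\Delta_t$ and $\dot X=(\dot\Delta-\dot\Delta_tX)/\Delta_t$. Then $X_t=1$, $\dot X_t=0$, and
$$\nu(X),\ \nu(\dot X)\ge0,\qquad\nu(X_s),\ \nu(\dot X_s)\ge R.\tag{A.4}$$

**Step 2: The linearized equation.** Let $Y(z)$ be the Jacobian of the probe as a function of the image, taken through all units and evaluated at $f(z)$. The chain rule gives
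$$Dy=Y\,Df,\qquad\dot y=Y\dot f+\sum_{v\in W}c_vw_v,\qquad w_v=\dot\phi_v(y_v).$$
The vectors $c_v(z)$ do not depend on the perturbation, and $X^vw_v=0$.

Let $G$ be the square matrix with columns $\partial_ly$ for $l\ne t$. It is invertible over $\mathbb K$, since $\det G=\pm\Delta_t$. Define
$$\Xi=G^{-1}Y,\qquad\Gamma=G^{-1}X(Y),$$
where $X$ acts entrywise. The rows of both matrices are indexed by $l\ne t$.

Differentiating $\Delta y=0$ in $\eta$ gives $\dot Xy=-X\dot y$, that is, $(\dot X_l)_{l\ne t}=-G^{-1}X\dot y$. For the perturbation $\dot f=\psi(z_i)\mathbf e_j$ of pixel $j$, this reads
$$-\dot X_l=X_i\,\Xi_{lj}\,\psi'(z_i)+\Gamma_{lj}\,\psi(z_i)+\sum_vF_{lv}w_v.\tag{A.5}$$
Here $F_{lv}w=(G^{-1}X(c_vw))_l$ is an operator of order at most one, independent of $\psi$.

We apply Lemma A.2 to (A.5) in two ways, using (A.4). With $i=t$ and any $l$, the left side has valuation at least $0$, and we bound the coefficient of $\psi'$. With $i=l=s$, it has valuation at least $R$, and we bound the coefficient of $\psi$. This gives
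$$\nu(\Xi)\ge-\Lambda,\qquad\nu(\Gamma_s)\ge R-2\Lambda.\tag{A.6}$$

**Step 3: A nearly constant covector.** Let $\xi=\Xi_s$ be row $s$ of $\Xi$. Applying $\partial_i$ to $Xy=0$ gives
$$X(\partial_iy)=-\sum_{l\ne t}(\partial_iX_l)\,\partial_ly.$$
Hence $X(G^{-1})=(\partial_iX_l)_{l,i\ne t}\,G^{-1}$, and so
$$X\xi=\Gamma_s+\sum_{i\ne t}(\partial_iX_s)\,\Xi_i.$$
By (A.4) and (A.6), $\nu(X\xi)\ge R-2\Lambda-1$.

**Step 4: The generator bends in every direction.** From $Dy=Y\,Df$ and $Xy=0$ we obtain
$$\xi\cdot f_s'=1,\qquad\xi\cdot f_t'=-X_s.$$
The first identity implies $\nu(\xi)\le0$. Since $X_t=1$ and $f_t$ depends only on $z_t$,
$$\xi\cdot f_t^{(k+1)}=X\big(\xi\cdot f_t^{(k)}\big)-(X\xi)\cdot f_t^{(k)}.$$
The field $X$ lowers $\nu$ by at most one. Induction starting from the second identity therefore gives
$$\nu\big(\xi\cdot f_t^{(k)}\big)\ge R-2\Lambda-k+1\qquad(k\ge1).$$
Almost surely, for every $t$, the matrix $(f_t',\dots,f_t^{(d_x)})$ is invertible at $0$, and hence over $\mathcal O$. Thus
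$$0\ge\nu(\xi)\ge R-2\Lambda-d_x+1.\qquad∎$$

### A.3. Proof of Theorem 3.1

We use the probes formed by $d-1$ coordinates of $(\Psi_v,x)$, for $v\le S+1$. There are finitely many, so almost surely Prop. A.4 holds for all of them. Fix such a generator and any network.

**Fields for the units.** For a unit $v$, choose a maximal set of coordinates of $y_v$ whose gradients are linearly independent over $\mathbb K$. There are at most $d-1$, because the architecture is narrow. Since $Df$ has rank $d$, we can add pixels until there are exactly $d-1$ independent gradients. Let $X^v$ be the field of this probe. It is nonzero and satisfies $X^vy_v=0$.

**A field for the output.** Suppose the network has order $r$, where we may assume $r\ge2$. Take the $m\le d-1$ outputs that recover slot $k$, and add pixels to form a probe whose Jacobian has rank $d-1$ at $0$. Its field $\Delta$ has $\nu(\Delta)=0$. Applying $\Delta$ to these $m$ outputs gives
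$$0=Dh\cdot\Delta_{[k]}+O(\|z\|^{r-1}).$$
So $\nu(\Delta_{[k]})\ge r-1$, and $\sigma(\Delta)\ge r$. It remains to bound the spreads of the fields just constructed.

**Depth.** We claim that those probes which read only the first $\ell$ layers have spread at most
$$\kappa^{(\ell)}=d_x(2S)^{(\beta+2)\ell}.$$
For $\ell=0$, apply Prop. A.4 with $W=\emptyset$. For $\ell\ge1$, put all units of the first $\ell$ layers in one group. Their fields have spread at most $\kappa^{(\ell-1)}$, so they have a cost of at most $(2S)^\beta\kappa^{(\ell-1)}$. Prop. A.4 bounds the new spread by
$$d_x+2(2S)^\beta\kappa^{(\ell-1)}\le\kappa^{(\ell)}.$$
Hence $r\le d_x(2S)^{(\beta+2)L}$.

**Size.** Here we eliminate the most recent units first. They may have the largest spread, so we remove them while the order of the operator is still small. Choose an integer $C\ge\beta+2$ with
$$\sum_{a\ge1}(2a)^{9\beta^2}C^{-a}\le\tfrac14.$$
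We claim that those probes which read only the first $\ell$ units have spread at most $d_xC^\ell$. The case $\ell=0$ is as before.

Let $\ell\ge1$, and give unit $v\le\ell$ the *age* $a=\ell-v+1$. By induction, $\sigma(X^v)\le d_xC^{\ell-a}$. Put $A_0=1$, $A_1=2$ and $A_{j+1}=A_j^{3\beta}$ for $j\ge1$. Let group $j$ consist of the units with age in $[A_{j-1},A_j)$, stopping when no units remain.

In (A.3) we then have $E_j\le A_j^{3\beta}$. This holds for $j=0$, and the induction step follows because $2$, $p_j$ and $E_{j-1}$ are all at most $A_j$. Since $A_j\le(2A_{j-1})^{3\beta}$, we get
$$\Lambda\le\sum_{j\ge1}(2A_{j-1})^{9\beta^2}\,d_xC^{\ell-A_{j-1}}\le\tfrac14d_xC^\ell.$$
Prop. A.4 bounds the new spread by $d_x+\frac12d_xC^\ell\le d_xC^\ell$. Taking $\ell=S$ gives $r\le d_xC^S$. ∎

### A.4. Proof of Theorem 3.3

We assume expressivity and construct a network that violates compositional generalization.

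A *restriction* of an architecture is obtained by dropping all ties and keeping at most $d-1$ input coordinates of each unit. A countable family of architectures has countably many restrictions. We may therefore fix one $f\in\mathcal F_{\rm add}$ for which the conclusion of Cor. 3.2 holds for all of them. As before, we regard $y_v$ and $u_v$ as functions of $z$.

**Step 1: A criterion for failure.** Call a unit *degenerate* on a nonempty open set $V$ if $u_v$ is constant on $V$, or if $Dy_v$ has rank less than $d$ throughout $V$. We claim that a network whose units are all degenerate on $V$ does not perceive $f$ on $V$.

Shrink $V$ so that all ranks are constant. By the constant rank theorem, after shrinking again, each $u_v$ is a smooth function of at most $d-1$ coordinates of $y_v$. A network in some restriction then has the same output on an open set. The claim follows from the choice of $f$.

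**Step 2: Placing the training region.** By expressivity, some network perceives $f$ on a nonempty open set $Q$. Shrink $Q$ so that:

- **(a)** each $y_v$ either has rank less than $d$ throughout $Q$, or is an injective immersion on $Q$;
- **(b)** for any tied units $v,w$, either $y_v=y_w$ on $Q$, or $y_v(Q)\cap y_w(Q)=\emptyset$.

Each condition can be achieved by shrinking and survives further shrinking.

Choose $\alpha(z)=c+\rho z$ with $\rho>0$ and $\alpha(\bar{\mathcal Z})\subset Q$. Put $A=\alpha(\mathcal Z_{\rm ID})$ and $V=\alpha(\operatorname{int}\mathcal Z_{\rm OOD})$. For each unit $v$, let
$$\Omega_v=\bigcup_{w\text{ tied to }v}y_w(A),$$
where the union includes $w=v$. These compact sets stay fixed for the rest of the proof. Changing the shared function $\phi_v$ outside $\Omega_v$ changes no value computed on $A$.

Let $\Omega_v'$ be the part of this union that comes from immersions. The remaining sets have $d$-dimensional Hausdorff measure zero, by the area formula. From (a), (b) and $V\cap A=\emptyset$ we get
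$$y_v(V)\cap\Omega_v'=\emptyset\qquad\text{for all }v.\tag{A.7}$$

**Step 3: Making the units degenerate.** We treat the units in order, modifying the network and shrinking $V$. We maintain three properties: all values on $A$ are unchanged, (A.7) holds for the current network, and all treated units are degenerate on $V$.

If unit $v$ is already degenerate, there is nothing to do. Otherwise, shrink $V$ so that the current $y_v$ is an immersion and (b) holds on $V$ for the current inputs. If $y_v=y_w$ for an earlier tied unit $w$, then $w$ is degenerate with an input of full rank. So $u_v=u_w$ is constant, and we are done with $v$.

In the remaining case, note that $y_v(V)$ has positive $d$-dimensional Hausdorff measure. By (A.7), there is a point $z'\in V$ with $y_v(z')\notin\Omega_v$. Replace $V$ by a ball around $z'$ whose closure lies in the old $V$. Choose a ball around $y_v(z')$ that avoids $\Omega_v$, and also avoids $y_w(\overline V)$ for every tied $w$ with $y_w\ne y_v$. Inside this ball, modify $\phi_v$ smoothly so that near the center it is constant and equal to its old value at the center.

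This changes no value on $A$, no earlier unit on $V$, and no value at $z'$. Since the sets $\Omega_w'$ are closed, (A.7) holds on a smaller neighborhood of $z'$. On a small enough neighborhood, $u_v$ is also constant. We take this as the new $V$.

**Step 4: Conclusion.** The final network lies in the same architecture, with the same ties. It agrees with the original network on $f(A)$, so it perceives $f$ on $A$. By Step 1, it does not perceive $f$ on $V\subset\alpha(\mathcal Z_{\rm OOD})$.

The map $\alpha$ is a slot-wise bijection, and $f\circ\alpha\in\mathcal F_{\rm add}$. The final network therefore perceives $f\circ\alpha$ on $\mathcal Z_{\rm ID}$ but not on $\bar{\mathcal Z}$. ∎
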